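# Runge-Kutta methods in optimal control and the constancy of the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Summary.** On a prescribed mesh, control constraints generally limit a Runge-Kutta discretization to second order, and to first order when the control is bang-bang. This loss is shown to be controlled by one computable number, the oscillation of the discrete Hamiltonian. We treat smooth nonlinear problems with polyhedral control constraints whose solution has finitely many simple, transversal junctions and satisfies second-order sufficient conditions. For the $s$-stage Gauss scheme on any sufficiently fine mesh, the error in every discrete extremal near the solution is at most a constant times the sum of $h^{2s}$ and this oscillation. Consequently, if the step sizes are included among the unknowns, every nearby Kuhn-Tucker point with small steps has order $2s$, although the discrete problem contains no information about the junctions. For $s\ge2$ and a suitable penalty of size $O(h^{2s})$ on the steps, there are local minimizers with $N$ steps and error $O(N^{-2s})$. For continuous controls, the error bound extends to other schemes, including the classical fourth-order scheme.

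*Mathematics Subject Classification (2020):* 49M25, 65L06, 65L70

## 1. Introduction

We study the accuracy of Runge-Kutta discretizations of problems with control constraints. Hager [11] transformed the Kuhn-Tucker conditions of the discrete problem into a Runge-Kutta approximation of the minimum principle. He found the conditions for this approximation to have order three or four when there are no constraints; see [5] and [20] for higher orders. With constraints, the estimates of [11] and [8] stop at order two. The obstacle lies in the junctions of the optimal control. We call a junction a *corner* when the control is continuous there, and a *switch* when a bang-bang component jumps. On a prescribed mesh of width $h$, a corner generally causes an error of order $h^2$ and a switch an error of order $h$, even for Gauss schemes of high order.

One part of the minimum principle has no counterpart in the transformed system: the Hamiltonian is constant along an extremal. We prove that this omission accounts for the whole loss of accuracy, provided the junctions are finite in number, simple and transversal, and second-order conditions hold. Let $H_k$ be the weighted mean of the Hamiltonian over the stages of step $k$. For the $s$-stage Gauss scheme on a fine mesh, every discrete extremal near the continuous one satisfies

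$$\text{error}\ \le\ c\,\big(h^{2s}+\max_k H_k-\min_k H_k\big).$$

No relation between the mesh and the junctions is assumed, and the ratios of the steps are unrestricted.

The number $H_k$ is also the derivative of the Lagrangian with respect to the $k$-th step size. So if the step sizes are unknowns of the discrete problem, then stationarity alone forces a mesh point close to each junction and restores the order $2s$. The number, the type and the sequence of the arcs need not be known. For $s\ge2$ we also prove that local minimizers of this kind exist once a small penalty is placed on the steps. These results are local. We show by example that a global minimizer, subject to upper bounds on the steps, can be much less accurate.

The analysis rests on the step that contains a junction. The jumps in $H_k$ at its two ends determine, to leading order, the values of two consecutive Peano kernels of the quadrature rule at the position of the junction. For Gauss rules these kernels have no common zero. Hence both jumps can be small only if the step is very short or the junction is near one of its ends.

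High-order estimates are known when the solution is smooth on each mesh interval [12], which requires the junctions to be mesh points in advance. For bang-bang problems, Euler's scheme is analyzed in [4], and special second-order schemes for linear dynamics are given in [19] and [21]. If the sequence of arcs is known, their lengths can be optimized directly ([2], [3], [18]), and [1] estimates that sequence from a preliminary solution. Movable mesh points are used in [7], [9] and [16]. In particular, [7] uses a constant Hamiltonian as a criterion for accepting a mesh, and [9] adds constraints to keep the optimizer from exploiting a movable mesh point. For nonsmooth differential equations, [17] recovers the full order by imposing complementarity conditions that align the mesh with the switches. The link between stationarity in the step sizes and conservation of a discrete energy is familiar in mechanics [15]. What is new here, to our knowledge, is the proof that this conservation law by itself implies the full order.

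Section 2 states the assumptions and the three theorems. Section 3 describes the arcs of the continuous extremal, and Sect. 4 collects the properties of the schemes. Section 5 analyzes the passage through a junction, which leads to the error estimate in Sect. 6. Section 7 constructs the local minimizers, and Sect. 8 gives examples that mark the limits of the theory.

## 2. The control problem and its discretization

The continuous problem is

$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'(t)=f(x(t),u(t)),\ \ u(t)\in U\ \text{ a.e. on }[0,1],\quad x(0)=a, \tag{1}$$

where $x(t)\in\mathbf R^n$. The control $u=(v,w)$ has a part $v$ that enters nonlinearly and a part $w$ that enters linearly:

$$f(x,u)=f_0(x,v)+\sum_{l=1}^{m'}w_lf_l(x),\qquad U=V\times[0,1]^{m'}.$$

Here $V\subset\mathbf R^m$ is defined by finitely many linear inequalities $\Gamma_iv\le\gamma_i$. Either part may be absent. Integral costs and explicit dependence on time are included by adding state variables.

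We write $z=(x,\psi)$ for the state and costate, and set

$$H(z,u)=\psi f(x,u),\qquad G(z,u)=\big(f(x,u),\,-\nabla_xH(z,u)\big).$$

The normal cone to $U$ is $N_U$, and $t_+=\max(t,0)$. The letter $c$ without a subscript denotes a positive constant, which may change from line to line but does not depend on the mesh. The same holds for the constants in $O(\cdot)$.

**Smoothness.** *The functions $f$ and $C$ are infinitely differentiable, and $(z^*,u^*)$ satisfies*

$$z'=G(z,u),\qquad x(0)=a,\qquad \psi(1)=\nabla C(x(1)), \tag{2}$$

$$u\in U,\qquad -\nabla_uH(z,u)\in N_U(u). \tag{3}$$

*The function $v^*$ is continuous. For each $t\in[0,1]$, the matrix $\nabla_{vv}H(z^*(t),u^*(t))$ is positive definite and the rows $\Gamma_i$ that are active at $v^*(t)$ are linearly independent.*

The multipliers $\mu_i(t)\ge0$ for the inequalities defining $V$ are then unique and continuous. The active constraints are determined by the signs of the functions

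$$\mu_i(t)+\Gamma_iv^*(t)-\gamma_i\qquad\text{and}\qquad\psi^*(t)f_l(x^*(t)). \tag{4}$$

**Transversality.** *The functions (4) have altogether finitely many zeros $\tau_1^*<\dots<\tau_J^*$ in $[0,1]$, all of them interior. At each $\tau_j^*$ exactly one of the functions vanishes, and its left derivative there is nonzero.*

If that function is of the first kind in (4), then $\tau_j^*$ is a *corner* and we set $\kappa_j=2$. Otherwise $\tau^*_j$ is a *switch* and $\kappa_j=1$. With $\tau_0^*=0$ and $\tau_{J+1}^*=1$, *arc $j$* is the interval $(\tau_j^*,\tau_{j+1}^*)$. The active constraints do not change along an arc. Let $L_j\subset\mathbf R^m$ be the common null space of the rows $\Gamma_i$ that are active on arc $j$.

Given $\bar v\in L^2$, let $\xi$ solve $\xi'=\nabla_xf\,\xi+\nabla_vf\,\bar v$ with $\xi(0)=0$, and put

$$\mathcal B(\bar v)=\nabla^2C\,[\xi(1)]^2+\int_0^1\nabla^2_{(x,v)}H\,[(\xi,\bar v)]^2\,dt.$$

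All derivatives are evaluated along $(z^*,u^*)$, and $Q[y]^2$ means $y^{\mathsf T}Qy$.

Next, suppose the junctions are moved to $\tau=(\tau_1,\dots,\tau_J)$. On each arc, keep the active constraints as equalities and drop the others. Let $W(\tau)$ be the cost of the nearby extremal of this problem. The first condition below makes $W$ well defined and smooth near $\tau^*$, as we show in Sect. 3.

**Coercivity.** *For some $\alpha>0$, we have $\mathcal B(\bar v)\ge\alpha\|\bar v\|_{L^2}^2$ whenever $\bar v(t)\in L_j$ on arc $j$ for each $j$. The Hessian of $W$ with respect to the times of the switches is positive definite at $\tau^*$.*

When $w$ is absent, the second condition is void and the first follows from the coercivity assumption of [11]. When $v$ is absent, the first condition is void and the second is the usual one for bang-bang controls ([3], [18]).

Now let $0=t_0<\dots<t_N=1$ be any mesh, with $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. An $s$-stage Runge-Kutta scheme with coefficients $a_{ij}$ and $b_i>0$ gives the discrete problem

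$$\begin{aligned}\text{minimize }\ &C(x_N)\\ \text{subject to }\ &x_{k+1}=x_k+h_k\sum_ib_if(y_{ki},u_{ki}),\qquad x_0=a,\\ &y_{ki}=x_k+h_k\sum_ja_{ij}f(y_{kj},u_{kj}),\qquad u_{ki}\in U.\end{aligned} \tag{5}$$

Stage indices run from $1$ to $s$. With $f_{ki}=f(y_{ki},u_{ki})$, the Lagrangian is

$$\mathcal L=C(x_N)+\sum_k\psi_{k+1}\Big(x_k-x_{k+1}+h_k\sum_ib_if_{ki}\Big)+\sum_{k,i}\lambda_{ki}\Big(x_k-y_{ki}+h_k\sum_ja_{ij}f_{kj}\Big).$$

Following [11], we define

$$\chi_{kj}=\psi_{k+1}+\sum_i\frac{a_{ij}}{b_j}\lambda_{ki},\qquad \bar a_{ij}=b_j-\frac{b_ja_{ji}}{b_i}.$$

Let $z_k=(x_k,\psi_k)$, $Z_{ki}=(y_{ki},\chi_{ki})$ and $\mathbf a_{ij}=\operatorname{diag}(a_{ij}I,\bar a_{ij}I)$. By [11, Prop. 3.1 and (32)–(33)], applied to each step, the Kuhn-Tucker conditions for (5) are equivalent to

$$z_{k+1}=z_k+h_k\sum_ib_iG(Z_{ki},u_{ki}),\qquad Z_{ki}=z_k+h_k\sum_j\mathbf a_{ij}G(Z_{kj},u_{kj}), \tag{6}$$

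together with $x_0=a$, $\psi_N=\nabla C(x_N)$, and condition (3) at each $(Z_{ki},u_{ki})$. We call a solution of this system a *discrete extremal*. It is *$\delta$-close* if $h\le\delta$ and, for all $k$ and $i$,

$$|z_k-z^*(t_k)|\le\delta,\qquad|Z_{ki}-z^*(t_k)|\le\delta,\qquad|v_{ki}-v^*(t_k)|\le\delta.$$

Nothing is required of $w_{ki}$. The *discrete Hamiltonian* and its oscillation are

$$H_k=\sum_ib_iH(Z_{ki},u_{ki}),\qquad\operatorname{osc}H=\max_kH_k-\min_kH_k.$$

Unlike the function $H^h$ of [11], $H_k$ uses the intermediate costates. The coefficient of $f_{kj}$ in $\mathcal L$ is $h_kb_j\chi_{kj}$, and therefore

$$\frac{\partial\mathcal L}{\partial h_k}=H_k. \tag{7}$$

As in [11, Sect. 4] and [5], a scheme has *order $p$ for optimal control* if the partitioned scheme with coefficients $a_{ij}$, $\bar a_{ij}$, $b_i$ has local error $O(h^{p+1})$ for every smooth partitioned system. With $c_i=\sum_ja_{ij}$, the Peano kernels of the scheme are

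$$K_\nu(\theta)=\frac1{\nu!}\sum_{i:\,c_i>\theta}b_i(c_i-\theta)^\nu-\frac{(1-\theta)^{\nu+1}}{(\nu+1)!},\qquad\nu=0,1,2.$$

We call the scheme *admissible of order $p\ge2$* if the following hold, where $r=\max(2,\lceil p/2\rceil)$:

(S1) It has order $p$ for optimal control, and $b_i>0$ and $0\le c_i\le1$ for each $i$.

(S2) $\sum_ja_{ij}c_j^{l-1}=\sum_j\bar a_{ij}c_j^{l-1}=c_i^l/l$ for each $i$ and $1\le l\le r-1$.

(S3) $K_1$ and $K_2$ have no common zero in $(0,1)$.

We verify in Sect. 4 that the schemes in Table 1 are admissible.

**Table 1.** Some admissible schemes

| Scheme | Order $p$ | Junctions covered by Theorem 2.1 |
|---|---|---|
| Gauss, $s\ge1$ | $2s$ | corners and switches |
| Lobatto IIIA, $s\ge3$ | $2s-2$ | corners |
| Radau IIA, $s=2,3$ | $2s-1$ | corners |
| Classical explicit scheme, $s=4$ | 4 | corners |
| Scheme (a) of [11, Sect. 6] | 3 | corners |

In the following theorem, $v(z)$ denotes the local minimizer of the Hamiltonian over $V$ that lies near $v^*$.

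**Theorem 2.1.** *Assume Smoothness, Transversality and Coercivity. Suppose either that the scheme is the $s$-stage Gauss scheme and $p=2s$, or that there are no switches and the scheme is admissible of order $p$. Then there exist $\delta>0$ and $c$ such that every $\delta$-close discrete extremal, on any mesh, satisfies*

$$\max_{0\le k\le N}\Big(|x_k-x^*(t_k)|+|\psi_k-\psi^*(t_k)|+|v(z_k)-v^*(t_k)|\Big)\le c\,\mathcal E,\qquad\mathcal E=h^p+\operatorname{osc}H. \tag{8}$$

*Moreover, each switch is within $c\mathcal E$ of a mesh point and each corner is within $c\mathcal E^{1/2}$ of a mesh point. We have $w_{ki}=w^*(t_k+c_ih_k)$ unless $t_k+c_ih_k$ is within $c\mathcal E$ of a switch.*

We now let the optimizer choose the mesh. For $\omega\ge0$, consider the following smooth program in the states, the controls and the steps:

$$\text{minimize }\ C(x_N)+\frac\omega{p+1}\sum_kh_k^{p+1}\quad\text{subject to the constraints in (5)},\quad h_k\ge0,\quad\sum_kh_k=1. \tag{9}$$

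A Kuhn-Tucker point of (9) becomes a discrete extremal when its steps of length zero are deleted.

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1, and for any $\omega\ge0$, every $\delta$-close Kuhn-Tucker point of (9) satisfies the conclusions of that theorem with $\mathcal E$ replaced by $(1+\omega)h^p$.*

**Theorem 2.3.** *Assume Smoothness, Transversality and Coercivity, and use the Gauss scheme with $s\ge2$ stages and $p=2s$. There is an $\omega_0$ such that, for each $\omega\ge\omega_0$ and all sufficiently large $N$, problem (9) has a local minimizer that is a $\delta$-close Kuhn-Tucker point with $h\le c/N$. For this minimizer, the left side of (8) is at most $c(1+\omega)N^{-2s}$.*

*Remark 2.4.* The quantity $\operatorname{osc}H$ is computed from the discrete solution and its multipliers. Thus (8) justifies the practice of testing a computed solution for a constant Hamiltonian, however the mesh was produced. We do not claim that a particular optimization algorithm reaches a $\delta$-close Kuhn-Tucker point of (9) from an arbitrary starting mesh.

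## 3. Arcs and junctions

Appending the state equation $x_{n+1}'=1$ changes neither the solutions nor $H_k$, because the associated costate vanishes. We may therefore assume that $z^*$ is one-to-one. For a scalar function $\phi(z)$, let $X_\phi=(\nabla_\psi\phi,-\nabla_x\phi)$. Any two such functions satisfy

$$\nabla\phi_1\cdot X_{\phi_2}=-\nabla\phi_2\cdot X_{\phi_1}. \tag{10}$$

Hold the constraints that are active on arc $j$ as equalities, and require $\nabla_vH$ to vanish on $L_j$. By Smoothness and the implicit function theorem, these equations define a smooth function $u^j(z)$ on a neighborhood of $z^*([\tau_j^*,\tau_{j+1}^*])$, with $u^*=u^j(z^*)$ on arc $j$. Set

$$H^j(z)=H(z,u^j(z)),\qquad g^j(z)=G(z,u^j(z)),$$

and let $\Phi^j_t$ be the flow of $g^j$. The function $u^j$ varies only in directions on which $\nabla_uH$ vanishes, so $g^j=X_{H^j}$. In particular, $\Phi_t^j$ conserves $H^j$.

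Fix $\delta_0>0$ so that $H$ is strongly convex in $v$ on the ball of radius $2\delta_0$ about $v^*(t)$, for all $t$ and all $z$ near $z^*(t)$. For such $z$, a *nearby solution* of (3) is one with $|v-v^*(t)|\le\delta_0$. Its first component is unique and depends Lipschitz continuously on $z$. This component is the function $v(z)$ of Theorem 2.1.

Suppose that $t$ lies in the closure of arc $j$ and stays a fixed distance away from the junctions. Then the functions (4) are bounded away from zero. Consequently, for $z$ close enough to $z^*(t)$, the only nearby solution is $u^j(z)$, and it satisfies strict complementarity. The next lemma describes what happens near a junction.

**Lemma 3.1.** *In a neighborhood of $z^*(\tau_j^*)$ there is a smooth function $\sigma_j$, vanishing at that point, such that*

$$H^{j-1}-H^j=\frac{\varepsilon_j}{\kappa_j}\sigma_j^{\kappa_j},\qquad\beta_j:=\nabla\sigma_j\cdot g^{j-1}=\nabla\sigma_j\cdot g^j>0. \tag{11}$$

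*Here $\varepsilon_j=1$ at a switch and $\varepsilon_j=\pm1$ at a corner. The only nearby solution of (3) is $u^{j-1}(z)$ if $\sigma_j(z)<0$ and $u^j(z)$ if $\sigma_j(z)>0$, with strict complementarity in both cases. If $\sigma_j(z)=0$, the nearby solutions are the convex combinations of these two controls, which coincide at a corner.*

*Proof.* The constraints that are not involved in the junction remain inactive or strictly complementary near it.

At a switch of $w_l$, the controls $u^{j-1}$ and $u^j$ can differ only in that component. By (10), the time derivative of $\psi f_l(x)$ does not depend on $w_l$. This function therefore crosses zero with nonzero slope, and $w_l$ jumps. All the assertions hold with $\sigma_j=H^{j-1}-H^j=\pm\psi f_l(x)$.

At a corner involving the $i$-th inequality, keep the other active constraints as equalities. Let $m(z,y)$ be the local minimum of $H$ in $v$ subject to these and to $\Gamma_iv-\gamma_i=y$. By Smoothness, $m$ is smooth and $m_{yy}>0$. Let $y(z)$ be the local minimizer of $m(z,\cdot)$.

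If $y(z)<0$, the inequality is inactive at the nearby solution and $\Gamma_iv-\gamma_i=y(z)$. If $y(z)\ge0$, it is active, and its multiplier $-m_y(z,0)$ is a smooth positive multiple of $y(z)$. Since $z^*$ is continuously differentiable near a corner, Transversality shows that $y(z^*(t))$ crosses zero with nonzero slope. Taylor's formula gives

$$m(z,0)-m(z,y(z))=\tfrac12\,b(z)\,y(z)^2$$

with $b$ smooth and positive. We take $\sigma_j=\pm\sqrt b\,y$, with the sign that makes it increase along $z^*$.

In both cases, the equality of the two expressions for $\beta_j$ follows from the first identity in (11) and from (10). □

For $(\psi_0,\tau)$ near $(\psi^*(0),\tau^*)$, start at $(a,\psi_0)$ and follow the field $g^j$ on $[\tau_j,\tau_{j+1}]$ for $j=0,\dots,J$, where $\tau_0=0$ and $\tau_{J+1}=1$. Let $F(\psi_0,\tau)$ be the value of $\psi-\nabla C(x)$ at $t=1$. This is a smooth function.

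The matrix $\nabla_{\psi_0}F$ is invertible at $(\psi^*(0),\tau^*)$. To see this, observe that a null vector produces a solution $(\xi,\pi)$ of the linearized equations with $\xi(0)=0$ and $\pi(1)=\xi(1)^{\mathsf T}\nabla^2C$. The associated control variation $\bar v$ lies in $L_j$ on arc $j$, and the variation of $\nabla_vH$ vanishes on $L_j$. It follows that

$$(\pi\xi)'=-\nabla^2_{(x,v)}H\,[(\xi,\bar v)]^2.$$

Integration gives $\mathcal B(\bar v)=0$. Hence $\bar v=0$, and then $\xi=0$ and $\pi=0$.

The equation $F=0$ therefore determines $\psi_0$ as a smooth function of $\tau$. Let $z(t;\tau)$ be the resulting trajectory, and let $e_j(\tau)$ be the constant value of $H^j$ on its $j$-th piece. We define

$$W(\tau)=C(x(1;\tau)),\qquad\hat\sigma_j(\tau)=\sigma_j(z(\tau_j;\tau)).$$

A subscript $S$ selects the components that belong to switches.

**Lemma 3.2.** *For $\tau$ near $\tau^*$,*

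$$\frac{\partial W}{\partial\tau_j}=e_{j-1}-e_j=\frac{\varepsilon_j}{\kappa_j}\hat\sigma_j^{\kappa_j}. \tag{12}$$

*If the switches are listed first and $\beta_j^*=\beta_j(z^*(\tau_j^*))$, then*

$$\nabla\hat\sigma(\tau^*)=\begin{pmatrix}\nabla^2_{SS}W(\tau^*)&0\\ *&\operatorname{diag}(\beta_j^*)\end{pmatrix}. \tag{13}$$

*Moreover,*

$$\sum_j|\tau_j-\tau_j^*|^{\kappa_j}+\|z(\cdot\,;\tau)-z^*\|_{L^\infty}\le c\sum_j|\hat\sigma_j(\tau)|^{\kappa_j}. \tag{14}$$

*Proof.* Let $\xi=\partial x/\partial\tau_j$. The product $\psi\xi$ is constant on each piece, since $\nabla_uH$ vanishes on the control variation. It is zero at $t=0$, and its only jump is $H^{j-1}-H^j$, at $\tau_j$. This proves (12).

Let $z^j(t;\tau)$ be the $j$-th piece, continued smoothly a little beyond its interval. If $i$ is a corner, then $g^{i-1}=g^i$ at $z^*(\tau_i^*)$. Moving $\tau_i$ with $\psi_0$ fixed therefore has no first-order effect on any piece. Thus it has no first-order effect on $F$, and none on $\psi_0(\tau)$. Hence

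$$\frac{\partial z^j}{\partial\tau_i}(t;\tau^*)=0\qquad\text{for every corner }i\text{ and all }j,\ t. \tag{15}$$

This gives the second block column of (13). The upper left block comes from (12).

By Coercivity, the matrix (13) is invertible, so $|\tau-\tau^*|\le c|\hat\sigma|$. Its first block row then gives $|\tau_S-\tau_S^*|\le c(|\hat\sigma_S|+|\hat\sigma|^2)$. These two inequalities bound the first term of (14). By (15),

$$|z^j(t;\tau)-z^j(t;\tau^*)|\le c\big(|\tau_S-\tau_S^*|+|\tau-\tau^*|^2\big).$$

For $t$ between $\tau_j$ and $\tau_j^*$, the two trajectories lie on different pieces. There we also use

$$|z^j(t;\tau^*)-z^{j-1}(t;\tau^*)|\le c|t-\tau_j^*|^{\kappa_j}.$$

Together these bound the second term of (14). □

## 4. Smooth steps and Peano kernels

A step of a discrete extremal is *pure for $g^j$* if $u_{ki}=u^j(Z_{ki})$ at all its stages. Such a step is an ordinary step of the partitioned scheme for the smooth equation $z'=g^j(z)$.

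**Lemma 4.1.** *Let $\tilde Z_i$ and $\tilde z$ be the stages and the result of a step of small length $\ell$, starting from $z$, for the field $g^j$. If (S1) and (S2) hold, then*

$$\tilde z=\Phi^j_\ell(z)+O(\ell^{p+1}),\qquad\tilde Z_i=\Phi^j_{c_i\ell}(z)+O(\ell^r),$$

$$H^j(\tilde z)=H^j(z)+O(\ell^{p+1}),\qquad\sum_ib_iH^j(\tilde Z_i)=H^j(z)+O(\ell^p).$$

*Proof.* The first relation is the definition of order $p$, and it implies the third. By (S2), the values $\Phi^j_{c_i\ell}(z)$ satisfy the stage equations up to $O(\ell^r)$, which gives the second. For the fourth, append the scalar equation $y'=H^j(z)$ to the system. Its exact increment is $\ell H^j(z)$, its numerical increment is $\ell\sum_ib_iH^j(\tilde Z_i)$, and the two differ by $O(\ell^{p+1})$. □

The next result is obtained by the classical method of counting the zeros of Peano kernels; see [6] for background.

**Proposition 4.2.** *Suppose that the $b_i$ and $c_i$, after equal nodes are combined, form a Gauss, Radau or Lobatto rule with at least one interior node. Then (S3) holds. For a Gauss rule, $K_1$ does not vanish at any node, and $K_0$ and $K_1$ have no common zero in $(0,1)$.*

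*Proof.* Suppose the rule has $n_0$ interior nodes and $n_1$ nodes at the endpoints. It is exact for polynomials of degree less than $q=2n_0+n_1$. For $\nu<q$, Peano's formula reads

$$\sum_ib_i\phi(c_i)-\int_0^1\phi=\int_0^1K_\nu\,\phi^{(\nu+1)}.$$

Thus $K_\nu$ is orthogonal to the polynomials of degree at most $q-\nu-2$, and it changes sign at least $q-\nu-1$ times in $(0,1)$.

Let $b^0$ and $b^1$ be the weights at $0$ and $1$, taken as zero if the endpoint is not a node. Up to the first interior node, $K_1=b^0\theta-\theta^2/2$. From the last interior node on, $K_1=b^1(1-\theta)-(1-\theta)^2/2$. These two pieces contribute at most $n_1$ zeros in $(0,1)$. On each of the $n_0-1$ closed intervals between consecutive interior nodes, $K_1$ is a quadratic with leading coefficient $-1/2$, and so has at most two zeros.

The total is at most $q-2$, which is also the least possible number of sign changes. Hence every one of these bounds is attained, and no zero is shared by two pieces. For a Gauss rule, this means that the zeros of $K_1$ avoid the nodes and are simple. Since $K_0=-K_1'$, the last assertion follows.

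If $q=2$, then $K_1$ has no zeros in $(0,1)$ and (S3) holds. If $q\ge3$, then $K_2$ vanishes at $0$, at $1$, and at $q-3$ or more interior points, and it has finitely many zeros. By Rolle's theorem, $K_1=-K_2'$ vanishes strictly between each two consecutive zeros of $K_2$. This accounts for all $q-2$ zeros of $K_1$, so none of them is a zero of $K_2$. □

We can now verify Table 1. Proposition 4.2 gives (S3) in every case, since both explicit schemes use Simpson's rule. Condition (S2) amounts to Butcher's simplifying assumptions $C(r-1)$ and $D(r-1)$. For the implicit schemes these are found in [14, Sect. IV.5], and for the explicit schemes see [11, Sect. 7].

As for (S1), Gauss schemes have order $2s$ and satisfy $\bar a_{ij}=a_{ij}$ and $0<c_i<1$ [13]. The coefficients $\bar a_{ij}$ for Lobatto IIIA are those of Lobatto IIIB, and this pair has order $2s-2$ [13, Sect. II.2]. The orders of the remaining schemes are established in [10] and [11, Sect. 6].

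## 5. Crossing a junction

In this section we assume the hypotheses of Theorem 2.1 and consider a $\delta$-close discrete extremal near one junction $\tau^*$. We drop the index of the junction, use the superscripts $-$ and $+$ for the arcs before and after it, and set $X=X_\sigma$. By (10) and (11),

$$g^+=g^--\varepsilon\sigma^{\kappa-1}X,\qquad\nabla\sigma\cdot X=0,\qquad\nabla H^\pm\cdot X=-\beta. \tag{16}$$

The *window* of the junction consists of the steps with $|t_k-\tau^*|\le\rho$. We choose $\rho$ small, and then $\delta$ small in terms of $\rho$, so that:

- The windows of different junctions are disjoint and lie inside $(0,1)$.
- Lemma 3.1 applies throughout each window, with $\beta$ bounded away from zero.
- Every step with $t_k$ at distance at least $\rho/2$ from the junctions is pure. If such a step is in a window, then $\sigma$ has the sign of $t_k-\tau^*$ at both its ends.

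By Lemma 3.1, each stage in the window satisfies

$$\begin{aligned}G(Z_{ki},u_{ki})&=g^-(Z_{ki})-\varepsilon\vartheta_{ki}X(Z_{ki}),\\ H(Z_{ki},u_{ki})&=H^-(Z_{ki})-\frac\varepsilon\kappa\,\sigma(Z_{ki})_+^\kappa.\end{aligned} \tag{17}$$

At a corner, $\vartheta_{ki}=\sigma(Z_{ki})_+$. At a switch, $\vartheta_{ki}$ lies in $[0,1]$, and it equals $0$ if $\sigma(Z_{ki})<0$ and $1$ if $\sigma(Z_{ki})>0$. In both cases,

$$\vartheta_{ki}\,\sigma(Z_{ki})=\sigma(Z_{ki})_+^\kappa. \tag{18}$$

Substituting (17) in (6) and using $\nabla\sigma\cdot X=0$, we obtain

$$\begin{aligned}\sigma(Z_{ki})&=\sigma(z_k)+c_ih_k\beta(z_k)+O(h_k^2),\\ \sigma(z_{k+1})&=\sigma(z_k)+h_k\beta(z_k)+O(h_k^2).\end{aligned} \tag{19}$$

For a Gauss scheme, the first relation holds because each $\mathbf a_{ij}$ is a multiple of the identity. At a corner it holds for any admissible scheme, because $\vartheta_{kj}=\sigma(z_k)_++O(h_k)$ and $\sum_j\mathbf a_{ij}=c_iI$.

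Let $\tilde Z_i$ and $\tilde z$ come from a step of length $h_k$, starting at $z_k$, for the smooth field $g^-$. Put $\zeta_k=\sum_ib_i\vartheta_{ki}$. Since the weights are positive, $0\le\vartheta_{ki}\le c\zeta_k$. Subtracting the two sets of stage equations gives first $|Z_{ki}-\tilde Z_i|\le ch_k\zeta_k$, and then

$$\begin{aligned}Z_{ki}&=\tilde Z_i-\varepsilon h_k\sum_j\vartheta_{kj}\mathbf a_{ij}X(z_k)+O(h_k^2\zeta_k),\\ z_{k+1}&=\tilde z-\varepsilon h_k\zeta_kX(z_k)+O(h_k^2\zeta_k).\end{aligned} \tag{20}$$

By (19), $\sigma(z_k)$ increases strictly through the window. So there is a unique *crossing step* $k_0$ with $\sigma(z_{k_0})\le0<\sigma(z_{k_0+1})$, and both its neighbors lie in the window. Define

$$\ell=h_{k_0},\qquad\theta=\frac{-\sigma(z_{k_0})}{\sigma(z_{k_0+1})-\sigma(z_{k_0})},$$

$$\Delta_1=H^+(z_{k_0+1})-H^-(z_{k_0}),\qquad\Delta_2=H_{k_0}-H^-(z_{k_0}).$$

With $\beta$ evaluated at $z_{k_0}$, (19) becomes

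$$\sigma(Z_{k_0i})=\beta\ell(c_i-\theta)+O(\ell^2),\qquad\sigma(z_{k_0+1})=\beta\ell(1-\theta)+O(\ell^2). \tag{21}$$

Fix $\eta>0$ such that $\eta\le\min_ib_i/16$ and every node in $(0,1)$ lies in $[2\eta,1-2\eta]$.

**Lemma 5.1.** *If $\delta$ is sufficiently small and $\eta\le\theta\le1-\eta$, then*

$$\ell^\kappa\le c\,\big(|\Delta_1|+|\Delta_2|+\ell^p\big).$$

*If, in addition, step $k_0-1$ is pure for $g^-$ and step $k_0+1$ is pure for $g^+$, then $\ell^\kappa\le c\mathcal E$.*

*Proof.* We omit the index $k_0$ and write $R$ for any term of size $O(\ell^{\kappa+1}+\ell^p)$. On the crossing step, $\vartheta_i=O(\ell^{\kappa-1})$. The definition of $\bar a_{ij}$, together with (S2) for $l=1$, yields

$$\sum_ib_i\mathbf a_{ij}=b_j(1-c_j)I.$$

Apply $H^-$ to (20), and use (16) and Lemma 4.1. This gives

$$H^-(z_{k_0+1})-H^-(z_{k_0})=\varepsilon\beta\ell\sum_jb_j\vartheta_j+R,$$

$$\sum_ib_iH^-(Z_i)-H^-(z_{k_0})=\varepsilon\beta\ell\sum_jb_j(1-c_j)\vartheta_j+R.$$

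By (11), (17) and (21), it follows that

$$\varepsilon\Delta_1=\beta\ell\sum_jb_j\vartheta_j-\frac{(\beta\ell)^\kappa}\kappa(1-\theta)^\kappa+R, \tag{22}$$

$$\varepsilon\Delta_2=\beta\ell\sum_jb_j(1-c_j)\vartheta_j-\frac{(\beta\ell)^\kappa}\kappa\sum_jb_j(c_j-\theta)_+^\kappa+R. \tag{23}$$

From (18) and (21) we have

$$\beta\ell(c_j-\theta)\vartheta_j=(\beta\ell)^\kappa(c_j-\theta)_+^\kappa+R.$$

Multiply (22) by $1-\theta$ and subtract (23). Since $\kappa!=\kappa$, the result is

$$\varepsilon\big((1-\theta)\Delta_1-\Delta_2\big)=(\kappa+1)(\beta\ell)^\kappa K_\kappa(\theta)+R. \tag{24}$$

Inserting the values of $\vartheta_j$ in (22) gives

$$\varepsilon\Delta_1=(\beta\ell)^\kappa K_{\kappa-1}(\theta)+R. \tag{25}$$

At a corner, (25) holds for all $\theta$. At a switch, it holds for small $\ell$ when $\theta$ lies outside any fixed neighborhood of the nodes, since (21) then determines the signs of the $\sigma(Z_j)$.

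At a corner, (S3) shows that $|K_1|+|K_2|$ has a positive minimum on $[\eta,1-\eta]$. At a switch, Proposition 4.2 shows that $|K_1|$ is bounded away from zero on a neighborhood of the nodes, and that $|K_0|+|K_1|$ is bounded away from zero on the rest of $[\eta,1-\eta]$. In every case, (24) and (25) yield

$$\ell^\kappa\le c\big(|\Delta_1|+|\Delta_2|+\ell^{\kappa+1}+\ell^p\big).$$

For small $\delta$, the term $\ell^{\kappa+1}$ is absorbed on the left.

If the neighboring steps are pure, then Lemma 4.1 gives

$$H_{k_0-1}=H^-(z_{k_0})+O(h^p),\qquad H_{k_0+1}=H^+(z_{k_0+1})+O(h^p).$$

Hence $|\Delta_1|+|\Delta_2|\le c\mathcal E$. □

**Proposition 5.2.** *If $\delta$ is sufficiently small, there is an index $k_1\in\{k_0,k_0+1\}$ such that*

$$|\sigma(z_{k_1})|^\kappa+\sum_{k<k_1}|z_{k+1}-\Phi^-_{h_k}(z_k)|+\sum_{k\ge k_1}|z_{k+1}-\Phi^+_{h_k}(z_k)|\le c\mathcal E, \tag{26}$$

*where the sums extend over the window. At a switch, the steps $k<k_1$ are pure for $g^-$ and the steps $k\ge k_1$ are pure for $g^+$, except possibly for step $k_1$, which then has length at most $c\mathcal E$.*

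*Proof.* Consider first a switch, so that the scheme is a Gauss scheme. Since $0<c_i<1$, (19) gives $\sigma(z_k)<\sigma(Z_{ki})<\sigma(z_{k+1})$. Every step other than $k_0$ is therefore pure, and the pure steps contribute $O(h^p)$ to (26).

If $\eta\le\theta\le1-\eta$, take $k_1=k_0$. Then $\ell\le c\mathcal E$ by Lemma 5.1, and the remaining terms of (26) are $O(\ell)$.

If $\theta<\eta$, then by (21) the crossing step is pure for $g^+$, and we take $k_1=k_0$. If $\theta>1-\eta$, it is pure for $g^-$, and we take $k_1=k_0+1$. In either of these cases,

$$\sigma(z_{k_1})=H^-(z_{k_1})-H^+(z_{k_1})=H_{k_1-1}-H_{k_1}+O(h^p),$$

which proves (26).

Now consider a corner and any admissible scheme. Take $k_1=k_0$ if $\theta\le1/2$ and $k_1=k_0+1$ otherwise, so that

$$d:=|\sigma(z_{k_1})|=\min\big(|\sigma(z_{k_0})|,|\sigma(z_{k_0+1})|\big).$$

By (16), $g^--\varepsilon\sigma_+X=g^+-\varepsilon(-\sigma)_+X$. For $k\ge k_1$ we may therefore redefine $\vartheta_{ki}=(-\sigma(Z_{ki}))_+$, and redefine $\zeta_k$ accordingly. Then (20) holds for these steps, with the tildes referring to $g^+$. In this notation, $\zeta_k\ge0$ measures how far the stages of step $k$ lie on the wrong side of the surface $\sigma=0$, and the step is pure when $\zeta_k=0$.

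By (20) and Lemma 4.1, the left side of (26) is at most

$$d^2+c\Big(h^p+\sum_kh_k\zeta_k\Big).$$

The same relations, together with (16), show that

$$H^\mp(z_{k+1})-H^\mp(z_k)=\varepsilon h_k\zeta_k\big(\beta(z_k)+O(h)\big)+O(h_k^{p+1}),$$

with the upper sign for $k<k_1$ and the lower sign for $k\ge k_1$. Sum over the window, and use $H^+(z_{k_1})-H^-(z_{k_1})=-\varepsilon d^2/2$. The first and last steps of the window are pure, so the total change is $O(\mathcal E)$. We obtain the balance

$$\Big|\sum_kh_k\zeta_k\big(\beta(z_k)+O(h)\big)-\frac{d^2}2\Big|\le c\mathcal E. \tag{27}$$

The factors $\beta(z_k)+O(h)$ are positive and bounded away from zero. Hence it is enough to prove that $d^2\le c\mathcal E$.

The function $\sigma$ increases along both flows $\Phi^\pm$, and $0\le c_i\le1$. By Lemma 4.1 and (20), there is therefore a constant $M$ such that

$$\begin{aligned}\sigma(Z_{ki})-\sigma(z_{k+1})&\le M(h^r+h_k\zeta_k)&&\text{for }k<k_1,\\ \sigma(z_k)-\sigma(Z_{ki})&\le M(h^r+h_k\zeta_k)&&\text{for }k\ge k_1.\end{aligned} \tag{28}$$

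The first bound holds in absolute value when $c_i=1$, and the second when $c_i=0$.

If $d\le2Mh^r$, then $d^2\le ch^p$, because $2r\ge p$. So assume that $d>2Mh^r$. For $k\ne k_0$, (28) gives $\vartheta_{ki}\le Mh_k\zeta_k$ for all $i$. Thus $\zeta_k\le Mh\zeta_k$, and $\zeta_k=0$ when $\delta$ is small. All steps other than $k_0$ are therefore pure. If $\eta\le\theta\le1-\eta$, Lemma 5.1 gives $d^2\le c\ell^2\le c\mathcal E$.

Suppose next that $\theta<\eta$, so that $k_1=k_0$. By (21), $\vartheta_{k_0i}=0$ whenever $c_i>0$. If no node is zero, then $\zeta_{k_0}=0$, and (27) gives $d^2\le c\mathcal E$. If $c_i=0$ for some $i$, then (28) gives

$$\zeta_{k_0}\ge b_i\big(d/2-M\ell\zeta_{k_0}\big),$$

and so $\zeta_{k_0}\ge b_id/4$ for small $\delta$. Also $d\le2\eta\beta\ell$, by (19) and the definition of $\theta$. The sum in (27) is consequently at least

$$\frac{\beta\ell}2\cdot\frac{b_id}4\ \ge\ \frac{b_id^2}{16\eta}\ \ge\ d^2,$$

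and again $d^2\le c\mathcal E$.

If $\theta>1-\eta$, then $k_1=k_0+1$, and the same argument applies with the nodes $c_i=1$ and the first line of (28). □

## 6. Error estimate

*Proof of Theorem 2.1.* For each junction $j$, let $\tau_j$ be the mesh point $t_{k_1}$ supplied by Proposition 5.2. Let $j(k)$ be the index for which $\tau_{j(k)}\le t_k<\tau_{j(k)+1}$. We have $|\tau_j-\tau_j^*|\le\rho$ and $|\psi_0-\psi^*(0)|\le\delta$. Taking $\rho$ and $\delta$ small, we may use all the constructions of Sect. 3 at $(\psi_0,\tau)$.

The steps outside the windows are pure. Lemma 4.1 and (26) thus give

$$\sum_{k=0}^{N-1}\big|z_{k+1}-\Phi^{j(k)}_{h_k}(z_k)\big|\le c\mathcal E.$$

Each map $\Phi^j_{h_k}$ has local Lipschitz constant at most $1+ch_k$. By the discrete Gronwall inequality, the $z_k$ lie within $c\mathcal E$ of the trajectory that starts at $(a,\psi_0)$ and changes fields at the times $\tau_j$.

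Since $\psi_N=\nabla C(x_N)$, it follows that $|F(\psi_0,\tau)|\le c\mathcal E$. The invertibility of $\nabla_{\psi_0}F$ then places $\psi_0$ within $c\mathcal E$ of the zero of $F(\cdot,\tau)$. Therefore

$$\max_k|z_k-z(t_k;\tau)|\le c\mathcal E. \tag{29}$$

The number $\mathcal E$ is uniformly bounded over all $\delta$-close extremals. So (29) and the first term of (26) imply $|\hat\sigma_j(\tau)|^{\kappa_j}\le c\mathcal E$ for every $j$. By (14),

$$\sum_j|\tau_j-\tau_j^*|^{\kappa_j}+\|z(\cdot\,;\tau)-z^*\|_{L^\infty}\le c\mathcal E.$$

This proves the statement about the mesh points. Together with (29) and the Lipschitz continuity of $v(z)$, it proves (8).

Finally, the component $w$ does not change across a corner. By the last part of Proposition 5.2, $w_{ki}$ therefore has the value that belongs to arc $j(k)$, except on steps of length at most $c\mathcal E$ adjacent to the $\tau_j$ of a switch. This gives the statement about $w$. □

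*Proof of Theorem 2.2.* If $h_k=0$ at a Kuhn-Tucker point, then $x_{k+1}=x_k$, the multipliers $\lambda_{ki}$ vanish, and $\psi_{k+1}=\psi_k$. Such steps can be deleted, and what remains is a discrete extremal. By (7), stationarity with respect to the positive steps says that $H_k+\omega h_k^p$ is independent of $k$. Hence $\operatorname{osc}H\le\omega h^p$, and Theorem 2.1 applies. □

## 7. Existence of local minimizers

We now prove Theorem 2.3. By (12), the cost has an inflection as a function of the time of a corner, so a mesh point placed exactly there need not give a minimizer. We tilt the inflection by using different step sizes on the two sides of each corner. In this section $p=2s\ge4$, and $o(1)$ refers to $N\to\infty$ with all other parameters fixed.

*Step 1. A family of meshes.* Let $\nu_0=1$. Set $\nu_j=2^{\varepsilon_j}\nu_{j-1}$ at a corner and $\nu_j=\nu_{j-1}$ at a switch. With $T_j=\tau_{j+1}^*-\tau_j^*$, put

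$$\bar h=\frac1N\sum_j\frac{T_j}{\nu_j}.$$

Choose integers $N_j$ with sum $N$ and $|N_j-T_j/(\nu_j\bar h)|\le1$, and divide the steps into consecutive blocks of sizes $N_0,\dots,N_J$. For a vector $\mathbf h$ of steps with sum $1$, let $\tau_j(\mathbf h)$ be the time at which block $j$ begins.

Fix a small closed ball about $\tau^*$ on which $\hat\sigma$ is a diffeomorphism. Let $\mathcal K$ be the set of those $\mathbf h$ for which $\tau(\mathbf h)$ is in this ball and

$$\tfrac34\nu_j\bar h\le h_k\le\tfrac54\nu_j\bar h\qquad\text{for }k\text{ in block }j, \tag{30}$$

$$0\le\varepsilon_j\hat\sigma_j\le M_1\bar h^{p/2}\quad\text{at each corner},\qquad|\hat\sigma_S|\le M_2\bar h^p. \tag{31}$$

The constants $M_1$ and $M_2$ are chosen below. The set $\mathcal K$ is compact. For large $N$ it contains the mesh that divides each arc $j$ into $N_j$ equal parts. On $\mathcal K$ we have $\tau=\tau^*+o(1)$, so the restriction to the ball is inactive.

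For $\mathbf h$ in a neighborhood of $\mathcal K$, apply the Gauss scheme to the field $g^j$ on block $j$, starting from $(a,\psi_0)$. The resulting value of $\psi_N-\nabla C(x_N)$ differs from $F(\psi_0,\tau(\mathbf h))$ by $O(\bar h^p)$. The same is true of its derivative in $\psi_0$, since differentiating the scheme gives the scheme for the variational equation. By the implicit function theorem, the discrete boundary value problem has a solution that is smooth in $\mathbf h$ and satisfies

$$z_k=z(t_k;\tau(\mathbf h))+O(\bar h^p). \tag{32}$$

Let $u(\mathbf h)$ be the vector of its controls $u^j(Z_{ki})$, and let $\Psi(\mathbf h)$ be its objective value in (9). The Lagrangian is stationary in the states and in the directions along which $u(\mathbf h)$ varies. By (7) and Lemma 4.1, the derivative of $\Psi$ in a direction $\dot{\mathbf h}$ with sum zero is therefore $\sum_kD_k\dot h_k$, where

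$$D_k=H_k+\omega h_k^p=e_j(\tau)+\omega h_k^p+O(\bar h^p)\qquad\text{for }k\text{ in block }j. \tag{33}$$

For large $N$, the constants in (32) and (33) do not depend on $\omega$, $M_1$ or $M_2$.

*Step 2. A minimizer of $\Psi$ in the interior of $\mathcal K$.* Let $\hat{\mathbf h}$ minimize $\Psi$ over $\mathcal K$. We show that none of the inequalities (30) and (31) is active.

The mean step in block $j$ is $\nu_j\bar h(1+o(1))$. If one step equals $\frac54\nu_j\bar h$, then another step in the same block is at most $\frac98\nu_j\bar h$. Moving length from the first to the second leaves $\tau$ unchanged, and by (33) it decreases $\Psi$ if $\omega$ is large. Likewise, a step equal to $\frac34\nu_j\bar h$ can receive length from one that is at least $\frac78\nu_j\bar h$. Hence (30) is inactive for $\omega\ge\omega_0$, with $\omega_0\ge1$ sufficiently large.

We can now move $\tau$ in any direction $\dot\tau$ by adjusting the first step of each block. Denote that step by $\ell_j$. By (12) and (33), the rate of change of $\Psi$ is

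$$\dot\Psi=\sum_j\Big(\frac{\varepsilon_j}{\kappa_j}\hat\sigma_j^{\kappa_j}-q_j\Big)\dot\tau_j,\qquad q_j=\omega(\ell_j^p-\ell_{j-1}^p)+O(\bar h^p). \tag{34}$$

Since $2\cdot\frac34>\frac54$, the ranges (30) on the two sides of a corner are disjoint. After increasing $\omega_0$, we find positive constants $A_1$ and $A_2$ such that

$$|q_j|\le A_2\omega\bar h^p\quad\text{for all }j,\qquad\varepsilon_jq_j\ge A_1\omega\bar h^p\quad\text{at each corner}.$$

Choose $M_1^2=4A_2\omega$. All the coefficients in (34) are bounded by a multiple of $\bar h^p$ that is independent of $N$.

Let $j$ be a corner. Increase $\varepsilon_j\hat\sigma_j$ at unit rate, keeping the other components of $\hat\sigma$ fixed. By (13), $\dot\tau_j=\varepsilon_j/\beta_j^*+o(1)$ and the other components of $\dot\tau$ are $o(1)$. Thus

$$\dot\Psi=\frac1{\beta_j^*}\Big(\frac{\hat\sigma_j^2}2-\varepsilon_jq_j\Big)+o(\bar h^p).$$

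This is negative when $\hat\sigma_j=0$ and positive when $|\hat\sigma_j|=M_1\bar h^{p/2}$. Neither bound can therefore be active at a minimizer.

Finally, suppose that $|\hat\sigma_S|=M_2\bar h^p$. Move $\hat\sigma_S$ toward the origin at unit speed, keeping the other components fixed. By (13), $\dot\tau$ is bounded and

$$\dot\tau_S=-\big(\nabla^2_{SS}W(\tau^*)\big)^{-1}\frac{\hat\sigma_S}{|\hat\sigma_S|}+o(1).$$

Coercivity and (34) give

$$\dot\Psi\le\big(-A_3M_2+A_4(M_1^2+\omega)\big)\bar h^p,$$

with positive constants $A_3$ and $A_4$ that do not depend on $M_2$. For large $M_2$ this is negative, which is impossible at a minimizer.

Hence $\hat{\mathbf h}$ is a local minimizer of $\Psi$ subject only to $\sum_kh_k=1$. In particular, $D_k$ is independent of $k$.

*Step 3. The control constraints.* By (31) and (32), $\sigma_j(z_k)=O(\bar h^{p/2})$ at the mesh point $t_k=\tau_j$. This is $o(\bar h)$, because $p\ge4$. The expansions (19) also hold for Gauss steps along either smooth field. Since $0<c_i<1$, they show that $\sigma_j<0$ at all stages of the window before $\tau_j$, and $\sigma_j>0$ at all stages after it.

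By Lemma 3.1 and the paragraph preceding it, $u(\hat{\mathbf h})$ satisfies (3) at every stage, with strict complementarity. We have therefore constructed a Kuhn-Tucker point of (9). It is $\delta$-close for large $N$, and (30) gives $h\le c/N$.

*Step 4. Local minimality.* Fix the mesh $\hat{\mathbf h}$ and eliminate the states from (5). The critical directions leave $w$ unchanged and have $\bar v_{ki}\in L_j$ in block $j$. Along such a direction, the second derivative of the cost equals that of $\mathcal L$, which is

$$\nabla^2C(x_N)[\xi_N]^2+\sum_{k,i}h_kb_i\,\nabla^2_{(x,v)}H(Z_{ki},u_{ki})[(\xi_{ki},\bar v_{ki})]^2. \tag{35}$$

Here $\xi_k$ and $\xi_{ki}$ are the induced variations of $x_k$ and $y_{ki}$.

Map the time interval of block $j$ affinely onto arc $j$; the scale factor is $1+o(1)$. Divide the image of step $k$ in the proportions $b_1,\dots,b_s$, and let $\bar v(t)=\bar v_{ki}$ on the $i$-th part. Then $\bar v(t)\in L_j$ on arc $j$, and

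$$\|\bar v\|_{L^2}^2=(1+o(1))\sum_{k,i}h_kb_i|\bar v_{ki}|^2.$$

Let $\xi$ be the continuous state variation associated with $\bar v$. By the Gronwall and Cauchy-Schwarz inequalities, $\xi$ and $\xi_k$ are bounded by $c\|\bar v\|_{L^2}$. The differences $\xi_{ki}-\xi_k$, and the change in $\xi$ within one step, are bounded by $c\bar h^{1/2}\|\bar v\|_{L^2}$.

On corresponding steps, the coefficients of the discrete and continuous linearized equations differ by $o(1)$, uniformly. Comparing increments and applying Gronwall's inequality again, we find that $\xi_k$ and $\xi_{ki}$ differ from $\xi$ on the image of step $k$ by $o(1)\|\bar v\|_{L^2}$. The same bound holds for $\xi_N-\xi(1)$. Therefore (35) equals $\mathcal B(\bar v)+o(1)\|\bar v\|_{L^2}^2$, and it is positive definite for large $N$.

By the second-order sufficient conditions of nonlinear programming, $u(\hat{\mathbf h})$ is the unique minimizer of (5) in some closed ball about it. As $\mathbf h\to\hat{\mathbf h}$, the minimizers in this ball converge to $u(\hat{\mathbf h})$, so they are interior to the ball and satisfy the Kuhn-Tucker conditions. By strict complementarity they have the same active constraints as $u(\hat{\mathbf h})$. Since (35) is nonsingular, the implicit function theorem shows that they coincide with $u(\mathbf h)$.

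Consequently, at every nearby feasible point of (9), the objective is at least $\Psi(\mathbf h)\ge\Psi(\hat{\mathbf h})$. The point is thus a local minimizer, and its error bound follows from Theorem 2.2. This completes the proof of Theorem 2.3. □

## 8. Illustrations

The following examples can be solved exactly on any mesh. All use a Gauss scheme with $s\ge2$. Each has zero initial state, a clock $x_1'=1$, and an integral cost carried by one further state. The number $\tau\in(0,1)$ is fixed. As before, $\ell$ is the length of the step that contains $\tau$, and $\theta$ is the relative position of $\tau$ in that step.

*Prescribed meshes.* For $\kappa=2$, minimize

$$\int_0^1\tfrac12v^2-(x_1-\tau)v\ dt\qquad\text{subject to}\quad v\ge0,\quad x_2'=v.$$

For $\kappa=1$, minimize

$$-\int_0^1(x_1-\tau)w\ dt\qquad\text{subject to}\quad0\le w\le1,\quad x_2'=w.$$

Both problems satisfy all our hypotheses. If $\tau$ is not a stage time, the discrete controls are the values of the exact control at the stage times. The error in $x_2(1)$ is then $\ell^\kappa K_{\kappa-1}(\theta)$, and the error in the cost is $-\ell^{\kappa+1}K_\kappa(\theta)$. For irrational $\tau$ and uniform meshes, the positions $\theta$ are equidistributed as $N$ varies. The order of convergence is therefore exactly $\kappa$, whatever the value of $s$, and the term $\operatorname{osc}H$ cannot be dropped from (8).

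*Upper bounds on the steps.* For the same problems, add the constraints $h_k\le2/N$ to (9). Since $K_\kappa$ has mean zero, it is positive at some $\theta$. A mesh that has $\tau$ at this position in a step of length $1/N$ lowers the discrete cost below the continuous optimum by a multiple of $N^{-\kappa-1}$. For fixed $\omega$ the penalty is $O(N^{-2s})$, which is smaller. Every global minimizer therefore has an error of at least $cN^{-\kappa-1}$ for large $N$. By Theorem 2.2, one of the added bounds must be active at such a point. An active upper bound on a step should thus be read as a warning that the optimizer may be exploiting the quadrature error.

*Simultaneous junctions.* Minimize

$$\int_0^1\tfrac12(v_1^2+v_2^2)-(x_1-\tau)(v_1-v_2)\,dt\qquad\text{subject to}\quad v_1,v_2\ge0,\quad x_2'=v_1.$$

At $\tau$, one constraint becomes active and the other becomes inactive. The minimized integrand is $-\frac12(x_1-\tau)^2$, which the scheme integrates exactly. The optimal discrete cost depends on the steps only through their sum, so by (7) all the $H_k$ are equal. Nevertheless the error in $x_2(1)$ is $\ell^2K_1(\theta)$. Hence the requirement that only one of the functions (4) vanish at a time cannot be omitted.

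*A weakly active constraint.* Minimize

$$\int_0^1\tfrac12v^2-\Big(x_2-\frac{x_1^{s+1}}{s+1}\Big)v\ dt\qquad\text{subject to}\quad v\ge0,\quad x_2'=x_1^s,\quad x_3'=v.$$

Here both $v^*$ and its multiplier vanish identically. Let

$$d_i=\sum_ja_{ij}c_j^s-\frac{c_i^{s+1}}{s+1}.$$

The discrete controls are $v_{ki}=h_k^{s+1}(d_i)_+$. If $c_1$ is the smallest node, then $d_1=-\int_0^{c_1}\prod_j(t-c_j)\,dt\ne0$. Also $\sum_ib_id_i=0$, because the scheme has order $2s\ge s+2$. Some $d_i$ is therefore positive.

The optimal discrete cost is a constant multiple of $\sum_kh_k^{2s+3}$, so $\operatorname{osc}H=O(h^{2s+2})$. The error in $x_3(1)$, however, is a positive multiple of $\sum_kh_k^{s+2}$, which is at least $N^{-s-1}$. Without Transversality, then, the estimate (8) can fail, and there may be no sequence of meshes on which the Gauss scheme attains order $2s$.
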